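# DECIDING WHETHER LONG RUN GROWTH IS DISCOUNTED IN CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider growth programs with power utility, finitely many iid shocks, and a convex constant returns technology given by rational polynomial inequalities. The value is finite below a critical discount factor and infinite above it. We prove that these critical factors are exactly the positive lower limits of computable sequences. All of them occur with a fair coin, one Cobb-Douglas sector of arbitrary share, at most one Leontief sector, and otherwise linear production. Hence no algorithm decides, even by converging to the answer, whether the value is finite or, for returns bounded from below, whether a weight function exists. If returns are bounded from below and each good on its own can be turned into consumption, a minimax formula makes the critical factor computable and produces a weight whenever there is one. If returns are unbounded from below, the critical factor can be uncomputable even when every good is consumed.

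Keywords: Dynamic programming, Weighted norms, Unbounded returns, Von Neumann-Gale model, Computability.

JEL classification numbers: C61, C63, O41.

## 1 INTRODUCTION

This paper asks whether one can tell, from the primitives of a convex stochastic growth model, that its long run expected growth is discounted. Durán (2002) showed that a program with unbounded returns is characterized by its Bellman equation once a suitable weight function has been displayed. He closed with two difficulties: he had no systematic way of obtaining weights, and the method did not reach returns unbounded from below. We show that both reflect limits on what any checkable criterion can do, and we identify a large class of programs in which the first disappears.

Weighted norms go back to Wessels (1977) and were brought to growth theory by Boyd (1990). Álvarez and Stokey (1998) treat homogeneous programs. Jaśkiewicz and Nowak (2011) and Ma, Stachurski and Toda (2022) admit returns unbounded from below. Rincón-Zapatero (2019) builds bounding functions from a series whose convergence is a hypothesis. Another line of work replaces the search for a weight by a spectral radius condition, which in several settings is necessary as well as sufficient: see van Hee and Wessels (1978), Borovička and Stachurski (2020), Bloise, Le Van and Vailakis (2024), and Peng, Stachurski and Yeh (2026). For a matrix such a condition is easily verified. One might expect a sharp and verifiable condition for multisector models too, at least when they are convex and finitely described.

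Our main result, theorem 2, is that there is none. We work with power utility, finitely many iid shocks, and convex constant returns technologies given by rational polynomial inequalities. Each such economy has a critical discount factor $\delta^*$. Solving longer and longer finite horizon problems exhibits $\delta^*$ as the lower limit of a computable sequence. We prove that every positive lower limit of a computable sequence occurs. It occurs in an economy driven by a fair coin, with one Cobb-Douglas sector, at most one Leontief sector, and no other nonlinearity. No numerical scheme converges to $\delta^*$ on all these economies, even within a constant factor. Every checkable sufficient condition for a finite value misses some economy whose value is finite at all discount factors below one. The Cobb-Douglas share can be any number in $(0,1)$.

Two further results locate the difficulty. Suppose that returns are bounded from below and that each good on its own can be turned into consumption. Theorem 1 shows that the growth rate is then approached from above by weights and from below by plans that reproduce their initial bundle. This gives the systematic procedure, with no irreducibility assumption. Theorem 3 shows that nothing similar is possible with returns unbounded from below. When every good is consumed, the critical factors are then exactly the positive infima of computable sequences.

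The negative results build on the theory of probabilistic automata. We use the equality test of Freivalds (1981) and its application to computations by Condon and Lipton (1989); see Rote (2024) for an exposition. The idea of passing all randomization through one transition comes from Fijalkow, Gimbert, Horn and Oualhadj (2014). Madani, Hanks and Condon (2003) used such automata to show that long run values of partially observed decision problems cannot be approximated. Those values are still increasing limits of computable sequences (Chatterjee, Saona and Ziliotto (2022)). Our programs are fully observed and convex, yet their critical factors need not be computable limits of any kind. The new step is a mechanism under which each computation sustains growth for a bounded time only, together with estimates that give the growth rate exactly. The form of the classification follows Hochman and Meyerovitch (2010) on entropies. Velupillai (2009) surveys other uses of computability in economics.

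Theorem 1 is a counterpart, for controlled expected growth, of the formula of Berger and Wang (1992) for worst case growth of matrix products. Deidda, Guglielmi and Tudisco (2025) study nonlinear versions of that formula. Our proof uses an entropy representation of the kind obtained by Anantharam and Borkar (2017), whose equicontinuity hypothesis generally fails here.

Section 2 describes the programs and the procedure for constructing weights. Section 3 contains the classification theorems, and section 4 discusses their scope. The two longer proofs are in the appendixes.

## 2 THE CRITICAL DISCOUNT FACTOR

Each period a shock is drawn independently from a finite set $Z$, with probabilities $\mu(z)>0$. Given a shock $z$ and stocks $x\in\mathbb R^n_+$, the possible outputs form a set $Y(z,x)\subset\mathbb R^n_+$. We write $\|x\|=\max_i x_i$, and $\mathbf 1_I$ for the vector equal to one on $I\subset\{1,\dots,n\}$ and zero elsewhere. The vector of ones is $\mathbf 1$.

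**Assumption 1** For each $z$, the correspondence $Y(z,\cdot)$ is nonempty, compact valued and continuous, and its graph is a convex cone. If $y\in Y(z,x)$, $x'\ge x$ and $0\le y'\le y$, then $y'\in Y(z,x')$. The set $Y(z,\mathbf 1)$ contains a strictly positive vector.

A feasible plan chooses nonnegative $c_t$ and $x_{t+1}$, as functions of $z_0,\dots,z_t$, with $c_t+x_{t+1}\in Y(z_t,x_t)$. The value function is
$$v(z_0,x_0)=\sup\sum_{t=0}^\infty\delta^t\,E\,\frac{(p\cdot c_t)^\theta}{\theta},$$
where $\delta\in(0,1)$, $0\ne\theta\le1$, $p\ge0$ and $p\cdot\mathbf 1=1$. Returns are unbounded from above when $\theta>0$. They are unbounded from below when $\theta<0$, in which case $0^\theta=\infty$. An *economy* is a list $(Y,\mu,p,\theta)$ satisfying assumption 1.

When $\theta>0$, a *weight* is a continuous function $\psi>0$ such that, for some $\alpha<1$,
$$(p\cdot y)^\theta\le\psi(z,x)\quad\text{and}\quad\delta\sum_{z'}\mu(z')\psi(z',y)\le\alpha\,\psi(z,x)\tag{1}$$
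whenever $y\in Y(z,x)$. Up to rescaling $\psi$ and adding a constant, these are assumptions 1 to 4 of Durán (2002).

An *accumulation plan* is a plan without consumption. Define
$$(Tf)(x)=\sum_z\mu(z)\max_{y\in Y(z,x)}f(y),$$
with a minimum in place of the maximum when $\theta<0$. By backward induction, $(T^tf)(x)$ is the best value of $Ef(x_t)$ over $t$ period accumulation plans from $x$. The operator $T$ preserves continuity and homogeneity of degree $\theta$, and larger stocks are always at least as good. Put $f_p(x)=(p\cdot x)^\theta$ and
$$G_t=(T^tf_p)(\mathbf 1),\qquad\rho=\limsup_{t\to\infty}G_t^{1/t},\qquad\delta^*=1/\rho .$$
Assumption 1 gives $0<\rho<\infty$. We call $\delta^*$ the *critical discount factor*. It may exceed one.

**Example 1** In the AK model $Y(z,x)=[0,zx]$ with $z>0$, we have $G_t=(Ez^\theta)^t$ and $\delta^*=1/Ez^\theta$.

The next result justifies the name. Its second part is the usual series construction of a weight, as in van Hee and Wessels (1978).

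**Proposition 1** *(a) For $x\gg0$, the value $v(z,x)$ is finite if $\delta<\delta^*$ and infinite if $\delta>\delta^*$. (b) If $\theta>0$, a weight exists if and only if $\delta<\delta^*$.*

Proof: (a) Choose $0<\varepsilon<C$ with $2\varepsilon\mathbf 1\in Y(z,x)\subset[0,C\mathbf 1]$. For any feasible plan and $t\ge1$, the sequence $(x_1,\dots,x_t,c_t)$ is a $t$ period accumulation plan starting below $C\mathbf 1$. Expected utility at date $t$ is therefore at most $C^\theta G_t/\theta$.

Now consume $\varepsilon\mathbf 1$ at date zero and divide $x_1=\varepsilon\mathbf 1$ into lots $\varepsilon\mathbf 1/(t^2+t)$, $t\ge1$. Let lot $t$ follow a best $t$ period accumulation plan and be consumed at date $t$. The sum of these plans is feasible because the graphs are closed convex cones. Its expected utility at date $t$ is $(\varepsilon/(t^2+t))^\theta G_t/\theta$. Thus $v(z,x)$ lies between two power series in $\delta$, both with terms of the sign of $\theta$ and radius of convergence $\delta^*$.

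(b) Suppose that $\psi_0$ is continuous and
$$\psi_0\ge f_p,\qquad T\psi_0\le r\psi_0,\qquad\delta r<1.\tag{2}$$
Then $\psi(z,x)=1+\max_{y\in Y(z,x)}\psi_0(y)$ satisfies (1) with $\alpha=\delta\max\{1,r\}$. If $\rho<r<1/\delta$, the series $\psi_0=\sum_tr^{-t}T^tf_p$ converges locally uniformly, since $(T^tf_p)(x)\le G_t\|x\|^\theta$. It satisfies (2) because the maximum of a sum is at most the sum of the maxima.

Conversely, given a weight, put $\bar\psi=\sum_z\mu(z)\psi(z,\cdot)$. Then $Tf_p\le\bar\psi$ and $T\bar\psi\le(\alpha/\delta)\bar\psi$. Hence $G_{t+1}\le(\alpha/\delta)^t\bar\psi(\mathbf 1)$ and $\delta\rho\le\alpha<1$. ■

From now on, finiteness of the value refers to strictly positive stocks. Proposition 1 is not yet a test, because $\rho$ involves all horizons. To ask for a test we need economies that can be written down.

**Assumption 2** The data $\theta$, $p$ and $\mu$ are rational. The graph of each $Y(z,\cdot)$ is given by a finite Boolean combination of polynomial inequalities with rational coefficients.

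This covers linear activity analysis and Cobb-Douglas or CES sectors with rational parameters. A finite horizon problem has finitely many variables. By the decision procedure of Tarski (1951), the values of the finite horizon problems in this paper are then algebraic numbers that can be compared exactly with any rational.

Finite horizons give two-sided bounds on $\rho$ under the following condition. It says that every good, taken alone, can yield some consumption with positive probability. It holds in particular when $p\gg0$.

**Assumption 3** We have $\theta>0$, and for each good $i$ there is $t_i\ge0$ with $(T^{t_i}f_p)(\mathbf 1_{\{i\}})>0$.

Let $f_\infty(x)=\|x\|^\theta$, and let $f_I(x)=\min_{i\in I}x_i^\theta$ for nonempty $I$. Define
$$H_t=(T^tf_\infty)(\mathbf 1),\qquad\overline\rho_t=H_t^{1/t},\qquad\underline\rho_t=\max_I\big((T^tf_I)(\mathbf 1_I)\big)^{1/t}.$$
The last quantity concerns *self-reproducing plans*. These start from a bundle $\mathbf 1_I$, and only the multiple of that same bundle recovered at date $t$ is counted.

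**Theorem 1** *Under assumptions 1 and 3,*
$$\sup_{t\ge1}\underline\rho_t=\rho=\inf_{t\ge1}\overline\rho_t.\tag{3}$$
*If assumption 2 also holds, one algorithm computes $\delta^*$ from the data to any prescribed accuracy. Given a rational $\delta\ne\delta^*$, it returns either a weight or a self-reproducing plan proving that the value is infinite.*

Proof: Since $x\le\|x\|\mathbf 1$, we have $T^tf_\infty\le H_tf_\infty$. Hence $H_{t+s}\le H_tH_s$, and $\overline\rho_t$ converges to its infimum. Every $x$ dominates some $\|x\|\mathbf 1_{\{i\}}$, so assumption 3 gives $f_p\le f_\infty\le C\sum_iT^{t_i}f_p$ for some $C$. Applying $T^t$ yields $G_t\le H_t\le C\sum_iG_{t+t_i}$. This proves the second equality in (3).

Since $x\ge(\min_{i\in I}x_i)\mathbf 1_I$, we have $T^tf_I\ge\underline\rho_t^{\,t}f_I$ for the maximizing $I$. Iterating gives $H_{jt}\ge\underline\rho_t^{\,jt}$, so $\underline\rho_t\le\rho$. The inequality $\sup_t\underline\rho_t\ge\rho$ is proved in appendix A.

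The algorithm computes $\underline\rho_t$ and $\overline\rho_t$ for $t=1,2,\dots$ and keeps the best bounds. If $\delta<\delta^*$, it reaches a $t$ at which $r=\overline\rho_t$ satisfies $\delta r<1$. Since $T^tf_\infty\le r^tf_\infty$, the finite sum
$$\psi_0=\sum_{s=0}^{t-1}r^{-s}T^sf_\infty$$
satisfies (2) and gives a weight. If $\delta>\delta^*$, it reaches a $t$ with $\delta\underline\rho_t>1$ and returns the plan attaining $\underline\rho_t$. ■

By proposition 1, the procedure finds a weight whenever one exists. Assumption 3 excludes some ordinary models, however.

**Example 2** In the spirit of Rebelo (1991), let capital $x_2$ grow by a factor $A>1$, let land $x_3$ be constant, and let output of the only consumption good be $x_2^\gamma x_3^{1-\gamma}$. For $\theta>0$ we have $\rho=A^{\gamma\theta}$, while both sides of (3) equal $A^\theta$.

When inputs are complementary, the growth of returns has to be separated from the growth of stocks. The next section shows that this cannot be done in general.

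## 3 THE RANGE OF CRITICAL DISCOUNT FACTORS

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. It is *liminf computable* if it is the lower limit of such a sequence. Some upper semicomputable numbers are not computable, and some liminf computable numbers are not the limit of any computable sequence (Zheng and Weihrauch (2001)).

A set of integers is $\Sigma_2$ if it has the form $\{e:\exists a\,\forall b\ R(e,a,b)\}$ with $R$ decidable. Let $W_e$ be the $e$th recursively enumerable set. The set $\mathrm{Fin}=\{e:W_e\text{ is finite}\}$ is $\Sigma_2$-complete. In particular, neither it nor its complement is recursively enumerable. Nor is it *decidable in the limit*: no algorithm produces, for every $e$, a sequence of answers that is eventually correct. See Soare (1987).

A *simple economy* has $Z=\{0,1\}$ with equal probabilities, $p=\mathbf 1_{\{1\}}$, and $Y(z,x)=[0,F(z,x)]$, where
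$$\begin{aligned}
F_1(z,x)&=\begin{cases}a_1\min\{x_3,x_4,x_5\}&\text{if }\theta>0,\\ a_1(x_3+x_4+x_5)&\text{if }\theta<0,\end{cases}\\
F_2(z,x)&=a_2\,x_6^\gamma x_7^{1-\gamma},\\
F_i(z,x)&=a_i\,x_{j(i,z)}\qquad(3\le i\le n).
\end{aligned}$$
The $a_i$ are positive rationals, $\gamma\in(0,1)$, and $j(i,z)\notin\{3,\dots,7\}$. The shock only determines the input of each linear sector. Goods with the same input are joint products of one activity, so no input is used twice. We call $(n,j,a)$ the *design* of the economy. Assumption 1 holds, and so does assumption 2 when $\gamma$ and $\theta$ are rational.

Both theorems of this section rest on the following result, proved in appendix B.

**Proposition 2** *Let $0\ne\theta\le1$ and $\kappa>0$ be rational, and let $b$ be an integer power of two with $b^\theta\ge2$. Let $(s_k)_{k\ge1}$ be a computable sequence in $[0,1)$ with each $2^ks_k$ an integer, and put $s=\limsup s_k$. From these data one can effectively construct a design for which*
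$$\rho=\tfrac12\kappa^\theta b^{\theta s}\qquad\text{for every }\gamma\in(0,1).$$
*One can also compute a number $S$ such that $\sum_t\rho^{-t}G_t\le S$ whenever $s_k\le s$ for all $k$.*

In the economy constructed, expected returns are governed by histories that repeat many times the transcript of the computation of some $s_k$. False transcripts are penalized. True transcripts slowly wear out, so that any finite set of them sustains growth for a bounded time only. Long run growth therefore depends on the tail of $(s_k)$ alone.

**Theorem 2** *Fix a rational $\theta$ with $0\ne\theta\le1$.*

*(a) A number $d>0$ is the critical discount factor of an economy with exponent $\theta$ satisfying assumptions 1 and 2 if and only if $d$ is liminf computable. In that case some design has $\delta^*=d$ for every $\gamma\in(0,1)$.*

*(b) For each rational $\varepsilon\in(0,1)$ there is a computable sequence of designs such that, for every $\gamma$, the $e$th has $\delta^*>1/\varepsilon$ if $W_e$ is finite and $\delta^*<\varepsilon$ if $W_e$ is infinite.*

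Proof: (a) Necessity follows from $\delta^*=\liminf G_t^{-1/t}$ and the computability of $G_t$.

For sufficiency, let $d=\liminf d_k$ with $(d_k)$ computable, and fix $b$ as in proposition 2. Choose a rational $\kappa$ such that the decreasing function
$$\sigma(y)=\frac{\log(2/(y\kappa^\theta))}{\log b^\theta}$$
satisfies $0<\sigma(d)<1$. Project the $d_k$ onto a closed rational interval around $d$ on which $0<\sigma<1$. This preserves their lower limit. Compute a nonnegative multiple $s_k$ of $2^{-k}$ with
$$\sigma(d_k)-2^{1-k}\le s_k\le\sigma(d_k).\tag{4}$$
Then $\limsup s_k=\sigma(d)$, and proposition 2 gives $\rho=1/d$.

(b) Let $s_k=1/2$ if a new element of $W_e$ appears at step $k$ of its enumeration, and $s_k=0$ otherwise. Then $s=0$ if $W_e$ is finite and $s=1/2$ if it is infinite. Choose $\kappa$ with $\kappa^\theta/2<\varepsilon$, and then $b$ with $\kappa^\theta b^{\theta/2}/2>1/\varepsilon$. ■

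**Corollary 1** *Fix rational $\delta,\gamma\in(0,1)$ and rational $0\ne\theta\le1$. Among simple economies:*

*(a) The property $\delta<\delta^*$ is $\Sigma_2$-complete. For $\theta>0$, so is existence of a weight.*

*(b) Finiteness of the value is not decidable in the limit. For no constant $K$ does an algorithm produce, from each economy, a sequence that eventually stays within a factor $K$ of $\delta^*$.*

*(c) Any algorithm that accepts only economies with finite value fails to accept some economy with $\delta^*>1$.*

Proof: We have $\delta<\delta^*$ if and only if there are a positive rational $r<1/\delta$ and a date $t_0$ such that $G_t\le r^t$ for all $t\ge t_0$. This condition is $\Sigma_2$. Now apply theorem 2(b) with $\varepsilon<\min\{\delta,1/K\}$, together with proposition 1. This reduces $\mathrm{Fin}$ to the properties in (a). An algorithm as in (b) would decide $\mathrm{Fin}$ in the limit. An algorithm contradicting (c) would enumerate $\mathrm{Fin}$. ■

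Part (c) applies to any criterion whose validity in a given model is established by a finite, mechanically checkable certificate, whether or not it uses weights.

When $\theta>0$, theorem 1 removes these difficulties as soon as every good is consumed. With returns unbounded from below the situation is different.

**Theorem 3** *Fix a rational $\theta<0$, and consider the economies with exponent $\theta$ and $p\gg0$ that satisfy assumptions 1 and 2.*

*(a) Their critical discount factors are exactly the positive upper semicomputable numbers.*

*(b) For no rational $\delta\in(0,1)$ does an algorithm accept exactly those with finite value.*

*Both statements remain true for economies with three shocks in which every sector is linear except for one Cobb-Douglas sector.*

Proof: Since $p\gg0$, the functions $f_p$ and $f_\infty$ are within constant factors of each other. Since $\theta<0$, the inequality $x\le\|x\|\mathbf 1$ now gives $T^tf_\infty\ge H_tf_\infty$. Hence $H_{t+s}\ge H_tH_s$, and $\delta^*=\inf_tH_t^{-1/t}$ is upper semicomputable.

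For the converse, take a simple economy from proposition 2 with $\gamma=1/2$ and $s_k\le s$ for all $k$. Denote its quantities by $G^0_t$ and $\rho_0$. Add a third shock with $F(2,x)=\eta x_1\mathbf 1$, make the three shocks equally likely, and set $p=\mathbf 1/n$. Put $r=2\rho_0/3$, and choose the rational $\eta$ so large that $\eta^\theta S<\kappa^\theta$. Note that $\kappa^\theta\le3r$. We claim that the new economy has $\rho=r$.

Let $X_t$ be the path from $\mathbf 1$ on which all output is retained, so that $G_t=E(p\cdot X_t)^\theta$. Histories in which the new shock first occurs in the last period give
$$G_{t+1}\ge\tfrac13\left(\tfrac23\right)^t\eta^\theta G^0_t,$$
so $\rho\ge r$. After each occurrence of the new shock the stocks are a multiple of $\mathbf 1$. Splitting histories at these occurrences and using homogeneity,
$$\sum_tr^{-t}E\,X_{t,1}^\theta=\sum_{j\ge0}\Big(\frac{\eta^\theta}{3r}\Big)^j\Big(\sum_t\rho_0^{-t}G^0_t\Big)^{j+1}<\infty .$$
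Since $(p\cdot X_t)^\theta\le(X_{t,1}/n)^\theta$, we get $\rho\le r$. This proves the claim.

If $d>0$ is upper semicomputable, write $2d/3$ as the limit of a nonincreasing computable sequence. The choice (4) then gives $s_k\le s$ and $\rho_0=3/(2d)$. The new economy has $\delta^*=d$, which proves (a).

For (b), take $\kappa=1$. Let $s_k=1/2$ if a given Turing machine halts within $k$ steps, and $s_k=0$ otherwise. Then $\delta^*=3$ if the machine never halts. If it halts, $\delta^*=3b^{-\theta/2}$, which is below $\delta$ for suitable $b$. The construction is effective, and the machines that never halt cannot be enumerated. ■

## 4 SOME COMMENTS

Theorem 2(b) does not depend on a coincidence among parameters. Suppose that another technology satisfies $Y(z,x/K)\subset\tilde Y(z,x)\subset Y(z,Kx)$. By induction the two values of $G_t$ differ by a factor of at most $K^{|\theta|t}$, so the critical factors differ by a factor of at most $K^{|\theta|}$. With $\varepsilon$ small, the separation in theorem 2(b) therefore survives independent changes of all the $a_i$ by factors up to $K$, together with any change of $\gamma$. It also survives replacing the Leontief sector by a given CES sector with elasticity below one. What must stay fixed is which goods enter each sector and which are consumed.

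Long run average growth need not even exist. Take $d$ in theorem 2(a) that is not the limit of a computable sequence, and take $\gamma$ rational. Then $t^{-1}\log G_t$ cannot converge, although the economy is stationary, convex, and driven by a fair coin.

The particular program for which Durán found no weight is not itself an obstruction. Growth models with correlated unbounded shocks are treated by other means in Rincón-Zapatero (2019), and in this case a weight can be written down.

**Example 3** In example 9 of Durán (2002), output is $wx$, returns are $c^\theta$ with $0<\theta\le1$, and productivity follows $w'=zw^\chi$ with $\chi\in(0,1)$. The shock may be unbounded. Put $\sigma=\theta/(1-\chi)$ and $m=Ez^\sigma$, and suppose $m<r<1/\delta$. Let $\psi=x^\theta(\eta+w^\sigma)$. Its expectation next period is at most $x^\theta(\eta w^\theta+mw^\sigma)$. This is at most $r\psi$ when $0<\eta\le(r-m)r^{\sigma/\theta-1}$, as one sees by separating the cases $w^\theta\le r$ and $w^\theta>r$. Returns are at most $x^\theta(1+w^\sigma)$. Hence a multiple of $1+\psi$ is a weight whenever $\delta Ez^{\theta/(1-\chi)}<1$.

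Our results have limits. The economies of section 3 have many goods, and their expected returns are driven by rare histories. They rule out general criteria but do not suggest that a given calibrated model is intractable. Theorem 1 is proved for finitely many shocks and additive power utility, and it gives no bound on the horizon needed. We do not settle finiteness of the value at $\delta=\delta^*$. Nor do we settle whether $\delta^*$ is computable for all polyhedral technologies, since our construction needs its one Cobb-Douglas sector.

## A SELF-REPRODUCING PLANS

We complete the proof of theorem 1 by showing that $\sup_t\underline\rho_t\ge\rho$. We already know that $H_t\ge\rho^t$ for all $t$.

Step 1. We construct a stationary law with enough growth. Consider the compact set
$$\Xi=\{(x,z,g,y):x,y\ge0,\ \|x\|=\|y\|=1,\ g\ge0,\ gy\in Y(z,x)\}.$$
A *kernel* $\phi$ assigns a probability $\phi(\cdot|x)$ on $Z$ to each $x\ge0$ of norm one. Write
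$$\xi_\phi(x,z,g,y)=\theta\log g+\log\mu(z)-\log\phi(z|x).$$

Fix $t$ and an accumulation plan $X_0=\mathbf 1,X_1,\dots,X_t$ attaining $H_t$. Define a probability on $Z^t$ by
$$Q(z_0,\dots,z_{t-1})=H_t^{-1}\|X_t\|^\theta\prod_{s<t}\mu(z_s).$$
Put $x_s=X_s/\|X_s\|$, with $x_s=\mathbf 1$ if $X_s=0$. Since $Y(z,0)=\{0\}$, no $X_s$ vanishes on the support of $Q$. There we put $g_s=\|X_{s+1}\|/\|X_s\|$, so that $(x_s,z_s,g_s,x_{s+1})\in\Xi$ and $\prod_sg_s=\|X_t\|$. Let $\nu_t$ be the average over $s<t$ of the laws of these quadruples under $Q$.

Let $\phi$ be continuous and strictly positive. Because $x_s$ depends only on earlier shocks, $\prod_s\phi(z_s|x_s)$ is a probability on $Z^t$. The relative entropy of $Q$ with respect to it is nonnegative, which says that
$$\int\xi_\phi\,d\nu_t\ge t^{-1}\log H_t\ge\log\rho.$$
Let $\nu$ be a weak limit point of $(\nu_t)$. The $x$ and $y$ marginals of $\nu_t$ differ by at most $2/t$ in total variation, so those of $\nu$ coincide. The function $\xi_\phi$ is upper semicontinuous and bounded above, so
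$$\int\xi_\phi\,d\nu\ge\log\rho.\tag{5}$$
In particular $\log g$ is $\nu$-integrable.

A Borel kernel bounded away from zero is an almost everywhere limit of continuous kernels with the same lower bound. By dominated convergence it also satisfies (5). Let $\phi^*$ be the conditional law of $z$ given $x$ under $\nu$. Apply (5) to $(1-\varepsilon)\phi^*+\varepsilon\mu\ge(1-\varepsilon)\phi^*$ and let $\varepsilon\to0$. This proves (5) for $\phi^*$. The function $\xi_{\phi^*}$ is integrable, since $-\log\phi^*\ge0$ has integral at most $\log|Z|$.

Step 2. We compare this law with feasible plans. Since its two marginals agree, $\nu$ generates a stationary Markov chain, in which $(z_s,g_s,x_{s+1})$ is drawn from $\nu(\cdot|x_s)$. Let $P$ and $E$ refer to this chain, and let $\xi_s$ be the value of $\xi_{\phi^*}$ at step $s$. For continuous $f\ge0$ homogeneous of degree $\theta$,
$$E[e^{\xi_s}f(x_{s+1})\mid x_s]=\sum_{z:\,\phi^*(z|x_s)>0}\mu(z)\,E[f(g_sx_{s+1})\mid x_s,z_s=z]\le(Tf)(x_s).$$
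By the Markov property and induction,
$$E[e^{\xi_0+\dots+\xi_{t-1}}f(x_t)\mid x_0]\le(T^tf)(x_0).\tag{6}$$

Step 3. We use recurrence. By the ergodic theorem, $t^{-1}\sum_{s<t}\xi_s$ converges almost surely to a limit $\bar\xi$ with $E\bar\xi\ge\log\rho$. Hence there are $I$ and $\varepsilon>0$ for which the event
$$A=\{\bar\xi\ge\log\rho,\ \ \varepsilon\mathbf 1_I\le x_0\le\mathbf 1_I\}$$
has positive probability. Let $A_t$ be this event shifted by $t$ periods. The Cesàro averages of $P(A\cap A_t)$ converge to $E[P(A|\mathcal I)^2]\ge P(A)^2$, where $\mathcal I$ is the invariant $\sigma$ algebra.

Fix $0<r<\rho$. The probability that $A$ occurs while $\sum_{s<t}\xi_s<t\log r$ tends to zero. So for infinitely many $t$, with probability at least $P(A)^2/2$,
$$x_0\le\mathbf 1_I,\qquad x_t\ge\varepsilon\mathbf 1_I,\qquad e^{\xi_0+\dots+\xi_{t-1}}\ge r^t.$$
Integrate (6), with $f=f_I$, over $\{x_0\le\mathbf 1_I\}$. Since $T^tf_I$ is nondecreasing,
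$$(T^tf_I)(\mathbf 1_I)\ge\tfrac12P(A)^2\varepsilon^\theta r^t$$
for these $t$. Hence $\sup_t\underline\rho_t\ge r$, and $r<\rho$ was arbitrary. ■

## B THE CONSTRUCTION OF SIMPLE ECONOMIES

This appendix proves proposition 2. Multiplying every $a_i$ by $\kappa$ multiplies $G_t$ by $\kappa^{\theta t}$, so we take $\kappa=1$. We first encode computations as words and define three automata that read them. We then build the automata into a design and estimate its growth.

**Transcripts.** A register machine has finitely many registers holding nonnegative integers, and instructions labelled $1,2,\dots$. An instruction adds one to a register, subtracts one from a positive register, branches on whether a register is zero, prints a binary digit, or halts. These machines compute all computable functions (Minsky (1967)).

Write $s_k=\sum_{j=1}^k\beta_j2^{-j}$. Construct a machine that, started at label 1 with $k\ge1$ in the first register and zero in the others, runs in two phases with disjoint sets of labels.

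1. It computes and prints $\beta_1,\dots,\beta_k$, with the first register holding $k$ at each printing. Every instruction of this computation is followed by one that increases a clock register. The phase lasts $2N_0$ steps, where $N_0\ge k$ is the final reading of the clock.
2. It raises a fresh register to $N_0^3$ and halts, printing nothing.

Encode the configuration with label $l$ and register contents $m_1,\dots,m_R$ as
$$1^l\,0\,1^{m_1+1}\,0\cdots1^{m_R+1}\,0.$$
The *transcript* $\omega_k$ lists the configurations of the run on input $k$ and ends with one more $0$. Let $\ell_k$ be the number of its letters up to and including the $0$ that closes the first label of phase two. During phase one no register exceeds $2N_0$. Thus $\ell_k=O(N_0^2)$, while $|\omega_k|\ge N_0^3$. It follows that
$$\ell_k\ge k,\qquad\ell_k/|\omega_k|\to0.\tag{7}$$

A *round* is a binary word whose only occurrence of $00$ is at its end. Transcripts are rounds, and no round is a proper prefix of another. A round is *plausible* if it is a list of configurations followed by $0$, and:

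- the first configuration is the starting one for some $k\ge1$;
- the last configuration, and no other, has a halting label;
- each later label is the one prescribed by the preceding configuration.

The prescribed label depends only on the preceding label and on which registers are zero. So a finite automaton can check plausibility.

In a plausible round, take two consecutive configurations and a register. Let its contents be $m$ and $m'$, and let $\Delta\in\{-1,0,1\}$ be the change prescribed by the first label. Associate with them the *pair* $(i,j)=(m+\Delta+1,\,m'+1)$. A plausible round is a transcript if and only if $i=j$ in all its pairs.

**Three automata.** Each automaton reads a round and collects an integer score at every letter. After the last letter it either *restarts* or enters one of two absorbing states. The *high* state scores $28$ at every later letter, and the *low* state scores $-26$.

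The automata may toss a coin that shows heads with probability $\gamma$. These tosses will represent the Cobb-Douglas average; they are not the shocks of the economy. Following von Neumann (1951), a *trial* consists of two tosses. Heads then tails is a success, tails then heads is a failure, and equal outcomes are void. Success and failure each have probability $\tau=\gamma(1-\gamma)$.

The *auditor* scores $-2$ at each letter. We first describe it as if trials were never void. It uses one trial to choose between two tests.

- In the high test it counts $i+j$ trials for each pair.
- In the low test it uses, for each pair, one trial to choose between $i$ and $j$. It then counts twice the chosen number of trials.

If the round is plausible and all counted trials succeed, it enters the state named by the test. Otherwise it restarts. Counted trials are made while the corresponding runs of ones are read, and at most $2R$ pairs are open at once. Hence finite memory and a fixed number $J$ of trials per letter suffice. Add idle trials so that there are exactly $J$ at every letter. Finally, require a restart at the end of the round if any of them was void. Let $\pi^+(\omega)$ and $\pi^-(\omega)$ be the probabilities of entering the high and the low state after the round $\omega$.

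The *earner* makes $3J$ trials per letter, and enters the low state if all those of the round succeed. This has probability
$$q(\omega)=\tau^{3J|\omega|}.$$
Otherwise it restarts. It scores $-2$ per letter up to and including the $0$ that closes the first label of phase two. At every later letter of the round it scores an adopted digit.

The digit is selected with one further trial per letter. At each printing configuration, if no digit has yet been adopted, the earner looks at the first nonvoid such trial made along the run of ones of the first register. On a success it adopts the printed digit. On a failure it waits for the next printing. If all these trials are void, or if phase two begins with no digit adopted, it adopts $0$. On rounds that are not plausible, any scores in $\{-2,0,1\}$ will do. Let $h(\omega)$ be its expected total score on $\omega$.

The *inspector* makes no trials. It scores $-2$ at each letter and enters the high state after the round. Its purpose is to detect the illegal letters introduced below.

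**Lemma 1** *For every $\gamma\in(0,1)$:*

*(a) Every round satisfies $-2|\omega|\le h(\omega)\le|\omega|$. Moreover $h(\omega_k)\le s_k|\omega_k|-2k$ and $h(\omega_k)/|\omega_k|-s_k\to0$.*

*(b) For a transcript $\omega$, $\pi^+=\pi^-\ge\tau^{J|\omega|}$. For any other round, $\pi^-\ge\frac54\pi^+$.*

Proof: (a) The first bounds hold letter by letter. Put $\zeta_k=1-(1-2\tau)^{k+1}$. On $\omega_k$ the adopted digit equals one with probability $\tilde s_k=\sum_j\beta_j(\zeta_k/2)^j$. Thus $\zeta_k^ks_k\le\tilde s_k\le s_k$, and $\zeta_k^k\to1$. Now use (7) and
$$h(\omega_k)=-2\ell_k+\tilde s_k(|\omega_k|-\ell_k).$$

(b) If the round is not plausible, both probabilities vanish. Otherwise, with products taken over its pairs,
$$\pi^+=\tfrac12(2\tau)^{J|\omega|}\prod2^{-i-j},\qquad\pi^-=\tfrac12(2\tau)^{J|\omega|}\prod\frac{4^{-i}+4^{-j}}2 .$$
Each pair contributes $(2^{i-j}+2^{j-i})/2$ to the ratio $\pi^-/\pi^+$. This is $1$ if $i=j$ and at least $5/4$ otherwise. Finally, at least one sequence of nonvoid trials leads to the high state, and each such sequence has probability $\tau^{J|\omega|}$. ■

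**The design.** We group shocks into blocks of a length $L$ and regard $\Sigma=\{0,1\}^L$ as an alphabet. Two blocks, called *legal*, stand for the letters $0$ and $1$. Rounds consist of legal letters only. Let $w\in\Sigma^t$ list $Lt$ shocks from the most recent to the oldest. Let $X(w)$ be the resulting stocks when the economy starts at $\mathbf 1$ and retains all output. Put
$$U(w)=L^{-1}\log_bX_1(w).$$

**Lemma 2** *One can effectively construct $L\ge2$, two legal blocks, and a design, all independent of $\gamma$, with the following properties. We have $U(\emptyset)=0$, and $U(w)\le-2|w|$ if $w$ does not begin with a round. If $\omega$ is a round and $w$ is any word over $\Sigma$, then*
$$\min\{A_1,A_2,A_3\}-1\le U(\omega w)\le\min\{A_1,A_2,A_3\},$$
*where, with $h$, $q$ and $\pi^\pm$ evaluated at $\omega$,*
$$\begin{aligned}
A_1&=h+(1-q)U(w)-26q|w|,\\
A_2&=-2|\omega|+(1-\pi^+-\pi^-)U(w)+(28\pi^+-26\pi^-)|w|,\\
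A_3&=-2|\omega|+28|w|.
\end{aligned}$$

Proof: We take $a_i=b^{\lambda_i}$ with integers $\lambda_i$ and $\lambda_1=\lambda_2=0$. For a string $u$ of shocks, most recent first, put $V_i(u)=\log_bX_i(u)$. Then $V_i(\emptyset)=0$ and
$$V_i(zu)=\lambda_i+V_{j(i,z)}(u)\quad(i\ge3),\qquad V_2(zu)=\gamma V_6(u)+(1-\gamma)V_7(u).$$
Also
$$\min_{i=3,4,5}V_i(u)-2\le V_1(zu)\le\min_{i=3,4,5}V_i(u).\tag{8}$$
For $\theta>0$ the upper bound in (8) is an equality. For $\theta<0$ we have $b\le1/2$, and (8) holds because a sum of three positive terms lies between the largest and three times the largest.

Think of a token that moves among the goods and reads one bit at each move. At a good $i\ge3$ it collects $\lambda_i$, reads $z$, and moves to $j(i,z)$. At good 2 it skips a bit and tosses the coin, moving to good 6 on heads and to good 7 on tails. For $i\ne1$, $V_i(u)$ is the expectation of the amount collected until the token reaches good 1 or exhausts $u$, plus $V_1$ of the unread string. Any deterministic finite automaton can be built from linear sectors in this way. The difficulty is that the token forgets everything when it passes through good 2. We let the string restore its memory.

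Add ignored tosses so that the earner and the auditor both toss exactly $M=6J+2$ times per letter. A *record* consists of a state of one of these two automata, a letter, and a list of fewer than $M$ outcomes of tosses. Number the records in order of nondecreasing length of the list. The *slot* of a record is a bit $0$ followed by the number of the record, written in binary with a fixed width. Let $\Lambda$ be the concatenation of all slots in order. The legal block for the letter $z$ is $0\,z\,\Lambda\,0$, and $L$ is its length.

On a legal block, a token representing a state of the earner or the auditor acts as follows.

1. It skips the first bit and reads $z$. It now holds a record with an empty list.
2. It counts bits so as to be at good 2 for the first bit of the slot of its record.
3. Goods 6 and 7 are the roots of two binary trees of linear sectors, which read the number in the slot. After this the token again knows its record and its position in the block. It also knows the new outcome, which it appends to the list.
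4. If the list is still shorter than $M$, the slot of the new record lies further on, and the token returns to step 2.
5. Otherwise the score and the transition of the automaton are determined. The token counts to the last bit, which it reads at a good whose $\lambda_i$ is $L$ times the score. It then moves to the good representing the next state. A restart is a move to good 1.

The absorbing states and the inspector need no tosses. They count bits modulo $L$ and collect $L$ times their score at the last bit of each block, legal or not. The inspector also compares each block with the two legal ones. If it meets an illegal block before completing a round, it scores $-2$ per block forever.

All other $\lambda_i$ are zero. Moves not yet specified occur only on illegal blocks, and are directed to the low state. Goods 3, 4 and 5 represent the initial states of the earner, the auditor and the inspector, with the first bit of the block already skipped by good 1. Duplicating linear sectors if necessary, no $j(i,z)$ belongs to $\{3,\dots,7\}$.

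On the word $\omega w$, the three quantities in the minimum in (8) are now $LA_1$, $LA_2$ and $LA_3$. On a nonempty word $w$ that does not begin with a round, the third is $-2L|w|$. Dividing (8) by $L\ge2$ completes the proof. ■

**The estimates.** The next lemma shows that false rounds, and any finite set of true ones, cannot sustain growth. Put $B=b^{\theta L}\ge2^L\ge4$.

**Lemma 3** *Let $K\ge0$ and $\bar s\ge0$ satisfy $s_k\le\bar s$ for all $k>K$. Put $C_0=0$, and $C_K=\max_{k\le K}3|\omega_k|/q(\omega_k)$ for $K\ge1$. Then*
$$\sum_wB^{U(w)-\bar s|w|}\le4B^{C_K},$$
*where the sum is over all finite words over $\Sigma$.*

Proof: Put $g(\omega)=h(\omega)$ if $\omega=\omega_k$ with $k>K$, and $g(\omega)=-2|\omega|$ for every other round. Each word $w$ factors uniquely into rounds followed by a remainder $w'$ that does not begin with a round. Let $g(w)$ be the sum of $g$ over these rounds, minus $2|w'|$. Then $g(w)\ge-2|w|$.

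We claim that $U\le g+C_K$, and argue by induction on the number of rounds. With no rounds this follows from lemma 2. Suppose that it holds for $w$, and let $\omega$ be a round.

If $\omega$ is a transcript, then $-26|w|\le g(w)$ gives
$$A_1\le h(\omega)+g(w)+C_K-qC_K.$$
For $\omega=\omega_k$ with $k>K$, this is at most $g(\omega w)+C_K$. The same holds for $k\le K$, because then $h(\omega)-qC_K\le|\omega|-3|\omega|$.

If $\omega$ is not a transcript, lemma 1(b) gives $28\pi^+-26\pi^-\le-2(\pi^++\pi^-)$. Since $-2|w|\le g(w)$,
$$A_2\le-2|\omega|+g(w)+C_K=g(\omega w)+C_K.$$
This proves the claim.

By lemma 1(a), and since there are at most $2^j$ rounds of each length $j\ge2$,
$$\sum_{\text{rounds }\omega}B^{g(\omega)-\bar s|\omega|}\le\sum_{k\ge1}B^{-2k}+\sum_{j\ge2}2^jB^{-2j}\le\frac1{15}+\frac1{56}<\frac12 .$$
The corresponding sum over all finite sequences of rounds is therefore at most $2$. The sum over remainders is at most $\sum_{j\ge0}2^{Lj}B^{-2j}\le2$. Multiplying these bounds gives the result. ■

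For the opposite estimate we repeat one transcript. The number of repetitions is chosen so that an audit concludes early, while the earner is still very unlikely to enter the low state.

**Lemma 4** *Let $\omega$ be a transcript, $\ell=|\omega|$, and $N=\lceil\tau^{-2J\ell}\rceil$. Then*
$$\frac{U(\omega^N)}{N\ell}\ge\frac{h(\omega)}\ell-57\tau^{J\ell}-\frac1\ell .$$

Proof: Put $\pi=2\pi^+=2\pi^-$ and $D_j=jh-U(\omega^j)$, so that $D_0=0$. Apply lemma 2 with $w=\omega^{j-1}$ and $1\le j\le N$. Using $h\le\ell$,
$$\begin{aligned}
jh-A_1&=(1-q)D_{j-1}+q(j-1)(h+26\ell)\le(1-q)D_{j-1}+27qN\ell,\\
jh-A_2&=h+2\ell+(1-\pi)D_{j-1}+\pi(j-1)(h-\ell)\le3\ell+(1-\pi)D_{j-1},\\
jh-A_3&=jh+2\ell-28(j-1)\ell\le3\ell .
\end{aligned}$$
The number $D_j$ is at most one plus the largest of these three bounds. By induction,
$$D_j\le\frac{3\ell}\pi+j(27qN\ell+1).$$
Hence $D_N/(N\ell)\le3/(\pi N)+27qN+1/\ell$. To finish, use $\pi\ge\tau^{J\ell}$, $q=\tau^{3J\ell}$, and $\tau^{-2J\ell}\le N\le2\tau^{-2J\ell}$. ■

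Proof of proposition 2: Retaining all output is a best accumulation plan, so
$$G_{Lt}=2^{-Lt}\sum_{w\in\Sigma^t}B^{U(w)}.\tag{9}$$
Take $t=N|\omega_k|$ with $N$ as in lemma 4, and keep only the term $w=\omega_k^N$. Lemmas 1(a) and 4 give $G_{Lt}^{1/(Lt)}\ge\frac12b^{\theta(s_k-o(1))}$ as $k\to\infty$. Thus $\rho\ge\frac12b^{\theta s}$.

For the upper bound, note that $F(z,\mathbf 1)$ lies between $(\min_ia_i)\mathbf 1$ and $(3\max_ia_i)\mathbf 1$. Hence $G_{t+1}\le CG_t$ for a computable constant $C$. Let $K$ and $\bar s$ be as in lemma 3, and put $r=\frac12b^{\theta\bar s}\ge\frac12$. Then (9) and lemma 3 yield
$$\sum_tr^{-t}G_t\le4B^{C_K}\sum_{i=0}^{L-1}(2C)^i.\tag{10}$$
Every $\bar s>s$ is admissible for some $K$, so $\rho\le\frac12b^{\theta s}$. If $s_k\le s$ for all $k$, we may take $K=0$ and $\bar s=s$. Then $r=\rho$, and (10) gives the bound $S=4\sum_{i<L}(2C)^i$. ■
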